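# A Short Proof of Optimal Teaching for Online Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a teacher may invent correctly labeled examples in order to steer an online perceptron to a chosen classifier. How many examples does she need? Zhang, Ohannessian, Sen, Alfeld and Zhu answered: one if she knows the initial weight vector, and three, up to cosine error $\epsilon$, if she knows only a bound on its norm. We give a simpler proof. The single example is a reflection. The three examples are fixed in advance and use no feedback. The lower bound follows by shrinking the initial weight vector to zero, with no case analysis on labels or collinearity. The answer three was originally stated without restriction on $\epsilon>0$ or the dimension $d$. We prove it whenever it is true, namely for $d\ge3$ with $\epsilon<1$ and for $d=2$ with $\epsilon<1-1/\sqrt2$, and we show that two examples suffice in all other cases.

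## 1 Introduction

Optimal teaching asks for the fewest training items that lead a given learner to a given model [2]. It has been studied for batch linear learners [6, 4] and for sequential gradient learners [7, 5], including learners whose state is hidden from the teacher [8]. The closest work to ours is that of Zhang et al. [11], who posed the problem for the online perceptron and found the answers one and three. We know of no other proof of their results. This paper gives a self-contained one, and Section 4 compares the two.

The online perceptron [10] holds a vector $\mathbf w\in\mathbb R^d$ and classifies $\mathbf x$ as $\operatorname{sign}\langle\mathbf w,\mathbf x\rangle$, where $\operatorname{sign}(0)=-1$ as in [11]. Given an item $(\mathbf x,y)$, it adds $\eta y\mathbf x$ to $\mathbf w$ if $y\langle\mathbf w,\mathbf x\rangle\le0$, and otherwise does nothing. The teacher knows the learning rate $\eta>0$. She has a target $\mathbf w^*\ne0$, and may present any $\mathbf x\in\mathbb R^d$ with the consistent label $y=\operatorname{sign}\langle\mathbf w^*,\mathbf x\rangle$. Write $\mathbf u=\mathbf w^*/\|\mathbf w^*\|$.

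As is customary in perceptron analysis [9], we absorb the label into the input, and call $\mathbf z=\eta y\mathbf x$ a *step*. The steps available to the teacher are exactly those satisfying

$$\langle\mathbf z,\mathbf u\rangle\ge0. \tag{1}$$

Indeed, a consistent item gives (1). Conversely, if (1) holds, then the item $(-\mathbf z/\eta,-1)$ is consistent and has step $\mathbf z$. We call such steps *legal*. Labels and the learning rate now drop out, leaving Algorithm 1.

> **Algorithm 1** Online Perceptron in Terms of Steps
>
> 1. Start at $\mathbf w_0$.
> 2. For $i=1,2,\dots$, receive a legal step $\mathbf z_i$.
>    - If $\langle\mathbf w_{i-1},\mathbf z_i\rangle\le0$, *accept* it: $\mathbf w_i=\mathbf w_{i-1}+\mathbf z_i$.
>    - Otherwise, *reject* it: $\mathbf w_i=\mathbf w_{i-1}$.

## 2 Exact Teaching When $\mathbf w_0$ Is Known

We begin with a teacher who sees $\mathbf w_0$ and must reach the *target ray* $\{c\mathbf u:c>0\}$.

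**Definition 1.** *The **exact teaching dimension** $TD_{exact}$ is the least number of legal steps that take Algorithm 1 from $\mathbf w_0$ to the target ray.*

**Theorem 1.** *If $\mathbf w_0$ is not on the target ray, then $TD_{exact}=1$.*

*Proof.* If $\mathbf w_0=0$, send $\mathbf u$. Otherwise send $\mathbf z=\|\mathbf w_0\|\mathbf u-\mathbf w_0$. This step is legal and is accepted, because

$$\langle\mathbf z,\mathbf u\rangle=\|\mathbf w_0\|-\langle\mathbf w_0,\mathbf u\rangle\ge0,\qquad \langle\mathbf w_0,\mathbf z\rangle=-\|\mathbf w_0\|\,\langle\mathbf z,\mathbf u\rangle\le0 .$$

It moves the learner to $\|\mathbf w_0\|\mathbf u$. At least one step is needed, since $\mathbf w_0$ is off the ray. □

## 3 Approximate Teaching When $\mathbf w_0$ Is Unknown

Now the teacher knows only that $\mathbf w_0$ is *admissible*: it is off the target ray and $\|\mathbf w_0\|\le b$, for a given $b>0$. After each step she is told whether it was accepted.

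**Definition 2.** *A **teaching strategy** chooses the next legal step, or stops, as a function of the accept/reject reports so far. It is **$\epsilon$-approximate** if, from every admissible start, it stops with the learner at some $\mathbf w\ne0$ satisfying $1-\langle\mathbf w,\mathbf u\rangle/\|\mathbf w\|\le\epsilon$.*

In [11] a strategy is written as a map from $\mathbf w_0$ to a sequence. As in the text and proof there, the sequence may depend on $\mathbf w_0$ only through the reports, since otherwise Theorem 1 would apply.

**Definition 3.** *The **$\epsilon$-approximate teaching dimension** $TD_\epsilon$ is the least $n$ such that some $\epsilon$-approximate strategy sends at most $n$ steps from every admissible start.*

The goal is thus to reach a nonzero point of the closed cone

$$C=\{\mathbf w:\langle\mathbf w,\mathbf u\rangle\ge(1-\epsilon)\|\mathbf w\|\}.$$

If $\epsilon<1$, every nonzero vector of $C$ makes an acute angle with $\mathbf u$. If $\epsilon<1-1/\sqrt2$, that angle is less than $45^\circ$, so no two nonzero vectors of $C$ are orthogonal.

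**Theorem 2.** *Suppose that $d\ge3$ and $0<\epsilon<1$, or that $d=2$ and $0<\epsilon<1-1/\sqrt2$. Then $TD_\epsilon=3$. Moreover, this value is attained by a fixed sequence that ignores the reports.*

*Proof.* **Three steps suffice.** Take a unit vector $\mathbf v\perp\mathbf u$, set $M=4b/\epsilon$, and send the legal steps

$$b\mathbf v,\qquad -M\mathbf v,\qquad M(\mathbf u+\mathbf v). \tag{2}$$

The first step adds $b$ to the coordinate $\langle\mathbf w_0,\mathbf v\rangle\ge-b$, unless that coordinate is already positive. Hence $\langle\mathbf w_1,\mathbf v\rangle\ge0$ and $\|\mathbf w_1\|\le2b$. The second step is therefore accepted. So is the third, since $\langle\mathbf w_1-M\mathbf v,\mathbf u+\mathbf v\rangle\le4b-M<0$. Thus $\mathbf w_3=\mathbf w_1+M\mathbf u\neq0$, and

$$\frac{\langle\mathbf w_3,\mathbf u\rangle}{\|\mathbf w_3\|}\ge\frac{M-2b}{M+2b}\ge1-\frac{4b}{M}=1-\epsilon .$$

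**Two steps do not suffice.** Suppose some strategy always succeeds within two steps. A zero step moves nothing and reveals nothing, so we may assume that none is sent. Let $\mathbf p$ be the first step, which exists because the start $-b\mathbf u$ is outside $C$. Put

$$U=\{\mathbf w\notin C:\langle\mathbf w,\mathbf p\rangle>0\}.$$

This set is nonempty, since in dimension $d\ge2$ a cone of half-angle less than $90^\circ$ contains no open half-space.

For $\mathbf w\in U$ and small $t>0$, the start $t\mathbf w$ is admissible, rejects $\mathbf p$, and remains outside $C$. So the strategy must follow a rejection with a second step $\mathbf q\ne0$, which does not depend on $\mathbf w$ or $t$. This last step must be accepted and must land in $C$:

$$\langle\mathbf w,\mathbf q\rangle\le0\quad\text{and}\quad t\mathbf w+\mathbf q\in C\qquad\text{for all }\mathbf w\in U\text{ and }0<t\le b/\|\mathbf w\|. \tag{3}$$

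Letting $t\to0$ gives $\mathbf q\in C$. In particular, $\langle\mathbf u,\mathbf q\rangle>0$.

Next choose a unit vector $\mathbf e\perp\mathbf q$ with $\langle\mathbf e,\mathbf p\rangle\ge0$ and $\mathbf e\notin C$:

- If $d\ge3$, take $\mathbf e$ orthogonal to both $\mathbf p$ and $\mathbf q$, with its sign chosen so that $\langle\mathbf e,\mathbf u\rangle\le0$.
- If $d=2$, take $\mathbf e\perp\mathbf q$ with its sign chosen so that $\langle\mathbf e,\mathbf p\rangle\ge0$. It lies outside $C$ because it is orthogonal to the nonzero vector $\mathbf q\in C$.

Since $C$ is closed, for all small $\delta>0$ the vector $\mathbf w=\mathbf e+\delta\mathbf u+\delta^2\mathbf p$ is also outside $C$. For such $\delta$, taken smaller if necessary, the legality of $\mathbf p$ and the inequality $\langle\mathbf u,\mathbf q\rangle>0$ give

$$\langle\mathbf w,\mathbf p\rangle\ge\delta^2\|\mathbf p\|^2>0,\qquad \langle\mathbf w,\mathbf q\rangle=\delta\langle\mathbf u,\mathbf q\rangle+\delta^2\langle\mathbf p,\mathbf q\rangle>0 .$$

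So $\mathbf w$ belongs to $U$ and violates (3), a contradiction. □

Theorem 2 of [11] is stated for every $\epsilon>0$ and with no condition on $d$. The following counterexamples show that our hypotheses exclude only cases in which that statement is false.

**Proposition 3.** *For every $d\ge1$ and $\epsilon>0$ not covered by Theorem 2, $TD_\epsilon\le2$.*

*Proof.* If $d=1$ or $\epsilon\ge1$, send $2b\mathbf u$. Whether or not it is accepted, $\langle\mathbf w_1,\mathbf u\rangle>0$, and this meets the goal.

If $d=2$ and $\epsilon\ge1-1/\sqrt2$, choose orthonormal coordinates in which $\mathbf u=(1,1)/\sqrt2$. Then $C$ contains the positive quadrant. Send the legal steps $(2b,0)$ and $(0,2b)$. Each leaves its own coordinate positive and the other unchanged, so the learner ends in that quadrant. □

## 4 Discussions

**What is borrowed.** The problem and the answers one and three are due to [11]. So is the device in the last two steps of (2), a large move orthogonal to the target that the next step cancels, together with the form of the cosine estimate. The idea of following the rejection branch in the lower bound also comes from there. The step in Theorem 1 is one member of the family constructed in [11]. It performs the Householder reflection [3] taking $\mathbf w_0$ to $\|\mathbf w_0\|\mathbf u$, and reflections have been used as perceptron updates before, for instance in [1].

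**What is simpler.** For known $\mathbf w_0$, the proof in [11] splits on the sign of $\langle\mathbf w_0,\mathbf w^*\rangle$ and verifies a range of scale factors in each case. Preserving the norm reduces consistency and acceptance to a single inequality.

For the upper bound, the teacher in [11] tests the sign of $\langle\mathbf w_0,\mathbf v\rangle$ and branches on the report. The first step of (2) forces that sign instead, which removes both the branching and the feedback.

For the lower bound, [11] distinguishes whether the two inputs are antiparallel, whether their labels agree, and whether they lie on the target boundary. The observation $\mathbf q\in C$ makes all three distinctions unnecessary. The one remaining split, in the choice of $\mathbf e$, corresponds to the two different thresholds in the statement.

That observation also closes a gap. In our notation, the main case in [11] takes the start $\mathbf p/\|\mathbf p\|+\mathbf q/\|\mathbf q\|$, shows that it rejects both steps, and concludes that teaching fails. However, a learner that never moves may already be in $C$. For the two steps of Proposition 3, this start lies on the target ray itself. One needs an unmoved start *outside* $C$, which the proof above supplies.

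**What is not addressed.** Like the original construction, (2) uses inputs of norm of order $b/(\eta\epsilon)$, and inputs lying exactly on the target boundary. We do not treat the question, raised in [11], of teaching with inputs of bounded norm.
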